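\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\HS}{\mathsf H}
\newcommand{\XS}{\mathsf X}
\newcommand{\DD}{\mathscr D}
\newcommand{\GG}{\mathscr G}
\newcommand{\MM}{\mathscr M}
\newcommand{\TT}{\boldsymbol T}
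\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hP}{\widehat\Phi}
\newcommand{\hS}{\widehat\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\pot}{pot}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Natural Operations on Convex Functions:\\
Integral Representation and Unique Extension\\
to Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine all the continuous operations on convex functions which
are compatible with separable sums and with restriction to invariant
subspaces. On smooth strongly convex functions minimized at the
origin, each of them is given by an exact formula, in which an
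integral of copies of the functions and of their conjugates is
minimized against one quadratic form. The conjugates can be dispensed
with precisely when the operation preserves order. An analogous
formula holds when the values are merely maximally monotone operators.
We prove that every such operation has exactly one extension to
monotone operators, and that a resolvent scheme which is nonexpansive
for all convex functions is nonexpansive for all maximally monotone
operators. Nonlinear counterparts of the Kubo--Ando theorem and an
axiomatic characterization of integral resolvent mixtures follow.

\medskip\noindent\textbf{Keywords.}
Convex function, Hilbert direct integral, integral resolvent mixture,
Kubo--Ando theorem, monotone operator, proximal average.

\section{Introduction}

The list of operations that preserve convexity keeps growing. Sums,
conjugates, and infimal convolutions have been joined by proximal
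averages \cite{Baus08}, proximal compositions \cite{Comb23}, and the
integral proximal mixtures of B\`ui and Combettes \cite{Bui24}. Each
has turned out to have a twin that acts on monotone operators
\cite{Bart16,Bui24,Comb23}. These constructions were found one at a
time, which leaves two questions open. What is the complete list? And
must an operation on convex functions have a monotone twin?

We answer both questions for the operations which do not depend on
the ambient space. Here is the simplest instance. Suppose that, in
every dimension $m$, a rule $\Phi$ assigns a function
$\Phi(f)\in\Gamma_0(\RR^m)$ to each tuple $f=(f_1,\ldots,f_p)$ of
strongly convex functions on $\RR^m$ with Lipschitzian gradients, all
functions having minimum value $0$ at $0$. Suppose that $\Phi$ is
continuous, that it respects separable sums, and that
$f\mapsto\prox_{\Phi(f)}$ commutes with restriction to every subspace
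which is invariant under all the gradients $\nabla f_i$. No formula is
presupposed. We show that
\begin{equation}
\label{e:intro}
\Phi(f)(u)=\min_{y\in L^2(\mu;\RR^m)}\bigg(
\int_\Omega f_\omega\big(y(\omega)\big)\mu(d\omega)
+\sum_{j=1}^mQ(u_j,y_j)\bigg),
\end{equation}
where each $f_\omega$ is one of $f_1,\ldots,f_p,f_1^*,\ldots,f_p^*$
and $Q$ is a closed nonnegative quadratic form on
$\RR\oplus L^2(\mu)$. The measure, the labeling of $\Omega$, and $Q$
depend neither on $m$ nor on $f$. Thus the Hilbert direct integrals
used in \cite{Bui24} to build one operation suffice to build all of
them.

The results, which also cover arguments acting on different Hilbert
spaces, can be summarized as follows.
\begin{itemize}[itemsep=0pt]
\item
Every continuous natural operation from convex functions to maximally
monotone operators couples a Hilbert direct integral with one linear
monotone operator. Its values are subdifferentials exactly when it has
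the form \eqref{e:intro}, and it also preserves order exactly when no
conjugates are needed (Theorem~\ref{t:main}).
\item
It has one and only one continuous natural extension to monotone
operators (Theorem~\ref{t:ext}). Likewise, no scheme built from
resolvents and fixed linear operators owes its nonexpansiveness to the
fact that the operators are subdifferentials (Theorem~\ref{t:scheme}).
\item
We classify the positively homogeneous operations, which automatically
preserve subdifferentials, and the means (Theorems~\ref{t:hom} and
\ref{t:mean}). Integral resolvent mixtures are characterized by
commutation with partial inversion (Theorem~\ref{t:mix}).
\end{itemize}

The models for these results are linear. They are the theorems of
L\"owner \cite{Lown34} and of Kubo and Ando \cite{Kubo80}, the
realization formula of Agler and McCarthy for bounded functions of
matrices which respect direct sums and similarities \cite{Agle15}, and
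P\'alfia's Schur complement formula for order-preserving ones
\cite{Palf14}. From the last two we borrow the form of the axioms and
the strategy of separating a cone and reading a contraction off a Gram
matrix inequality. These theorems do not apply here, since a nonlinear
operation is not determined by its values on quadratic functions:
compare $f\mapsto f$ with $f\mapsto f(2\,\cdot)/4$. On the nonlinear
side, means of convex functions are constructed in
\cite{Atte01,Fuji03}, particular operations between functions are
characterized in \cite{Gard18}, and pointwise aggregation rules which
preserve monotonicity are shown to be affine in \cite{Boud26}. That
linear interconnections of monotone elements are monotone, which is
the easy half of Theorem~\ref{t:main}, is an old principle of network
theory \cite{Ande75,Mint60}.

Section~\ref{sec:2} collects preliminary facts, and
Section~\ref{sec:3} introduces the axioms and the formula. The
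representation is established in Section~\ref{sec:4} and the extension
results in Section~\ref{sec:5}. Special classes of operations are
treated in Section~\ref{sec:6}.

\section{Notation and background}
\label{sec:2}

Hilbert spaces are real, $q=\norm{\cdot}^2/2$, and unexplained
terminology is that of \cite{Livre}. The resolvent of an operator $A$
is $J_A=(\Id+A)^{-1}$, and $R_A=2J_A-\Id$. By Minty's theorem,
$A\mapsto R_A$ is a bijection from the maximally monotone operators on
a Hilbert space $\HS$ onto the nonexpansive ones, with
\begin{equation}
\label{e:minty}
\gra A=\big\{\tfrac12(\xi+R_A\xi,\,\xi-R_A\xi)\mid\xi\in\HS\big\}
\quad\text{and}\quad R_{A^{-1}}=-R_A.
\end{equation}
By Moreau's theorem \cite{More65}, $A$ is the subdifferential of a
function in $\Gamma_0(\HS)$ if and only if $R_A$ is a gradient. That
function is unique up to a constant. If $0\in A0$, we denote by
$\pot A$ the one which vanishes at $0$. The operator $R_A$ is linear
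and self-adjoint if and only if $A=\partial Q$, where $Q$ is a closed
nonnegative quadratic form, extended by $+\infty$ outside its domain.
We call $A$ \emph{regular} if $R_A$ has a Lipschitz constant less than
$1$. By \eqref{e:minty}, this means that $A\colon\HS\to\HS$ is
Lipschitzian and strongly monotone.

A matrix $S\in\RR^{n\times m}$ acts from $\HS^m$ to $\HS^n$ by
$(Sy)_k=\sum_jS_{kj}y_j$. Linear operators between Hilbert spaces act
componentwise on their powers, and therefore commute with matrices.
Given maximally monotone operators $A$ on $\HS^m$ and $B$ on $\HS^n$,
we say that $S$ \emph{intertwines} $A$ with $B$ if $(Sy,Sy^*)\in\gra B$
whenever $(y,y^*)\in\gra A$. Equivalently, $S\circ R_A=R_B\circ S$.

\begin{lemma}
\label{l:gram}
Let $v=(v_j)$ and $w=(w_j)$ be families in a Hilbert space, and define
a matrix by $[v,w]_{jk}=\scal{v_j+w_j}{v_k-w_k}$. If its symmetric
part is positive semidefinite, there exists a linear operator $U$ on
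that space such that $\norm{U}\leq1$ and $Uv_j=w_j$ for every $j$. If,
in addition, $[v,w]$ is symmetric, then $U$ can be chosen
self-adjoint.
\end{lemma}
\begin{proof}
The first hypothesis states that
$\norm{\sum\alpha_jw_j}\leq\norm{\sum\alpha_jv_j}$ for all finite
sums, and the second that $\scal{v_j}{w_k}=\scal{w_j}{v_k}$. Thus
$v_j\mapsto w_j$ defines an operator of norm at most $1$ on the closed
span of $(v_j)$, which we extend by $0$ on the orthogonal complement.
In the second case we use instead Kre\u\i n's theorem: a bounded
symmetric operator defined on a closed subspace has a self-adjoint
extension to the whole space with the same norm \cite[\S125]{Ries55}.
\end{proof}

\begin{notation}
Throughout, $\XS,\HS_1,\ldots,\HS_p$ are nonzero separable Hilbert
spaces, with a fixed orthonormal basis in each $\HS_i$. A \emph{tuple
of level} $m\geq1$ is a family $A=(A_i)_{1\leq i\leq p}$ in which
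$A_i$ acts on $\HS_i^m$. Products, intertwinings, and limits of tuples
are understood for each $i$. We consider four classes:
\begin{itemize}[itemsep=0pt]
\item $\MM$ consists of the tuples of regular operators, of all levels.
\item $\GG\subset\MM$ consists of the tuples of gradients.
\item $\MM_0\subset\MM$ and $\GG_0\subset\GG$ are defined by the
condition $A_10=0,\ldots,A_p0=0$.
\end{itemize}
The letter $\DD$ stands for any of them, and
$\widehat\DD=\{R_A\mid A\in\DD\}$, where $R_A=(R_{A_i})_i$. For
$T\in\widehat\MM$, $\rho(T)<1$ is the least common Lipschitz constant
of $T_1,\ldots,T_p$. We write $T^n\rightsquigarrow T$ if $T^n\to T$
pointwise and $\sup_n\rho(T^n)<1$. Finally, $T$ is \emph{elementary}
if, for every $i$, $T_i=\Pi_i\circ T_i\circ\Pi_i$, where $\Pi_i$ is
the projector onto the span of finitely many basis vectors, and the
restriction of $T_i$ to $(\ran\Pi_i)^m$ is of class $C^\infty$ with
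compact support.
\end{notation}

The case $\XS=\HS_1=\cdots=\HS_p=\RR$, in which all the operators act
on $\RR^m$, is called the \emph{scalar setting}.

\begin{lemma}
\label{l:approx}
For every $T\in\widehat\DD$, there exist elementary tuples
$T^n\in\widehat\DD$ such that $T^n\rightsquigarrow T$. If
$\DD\subset\MM_0$, they can be chosen to vanish near $0$.
\end{lemma}
\begin{proof}
Fix $i$ and let $Z_n$ be the compression of $T_i$ to the $m$th power
of the span of the first $n$ basis vectors. If $T_i$ is a gradient,
write $Z_n=\nabla\varphi_n$ with $\varphi_n(0)=0$. Take a smooth
compactly supported $\chi\colon\RR\to[0,1]$ equal to $1$ near $0$. Set
$\chi_n(\xi)=\chi(n^{-1}\ln\norm\xi)$ and $\chi_n(0)=0$ if
$\DD\subset\MM_0$, and
$\chi_n(\xi)=\chi(n^{-1}\ln\max\{1,\norm\xi\})$ otherwise. There is a
constant $c$, independent of $n$, such that, on the support of
$\nabla\chi_n$,
\[
\norm{\nabla\chi_n(\xi)}\leq\frac{c}{n\norm\xi},\quad
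\norm{\nabla^2\chi_n(\xi)}\leq\frac{c}{n\norm\xi^2},\quad
\norm{Z_n\xi}\leq c\norm\xi,\quad|\varphi_n(\xi)|\leq c\norm\xi^2.
\]
Hence $\chi_nZ_n$ and, in the gradient case,
$\nabla(\chi_n\varphi_n)$ have Lipschitz constant at most
$\rho(T)+O(1/n)$. Composed with the projector, they converge pointwise
to $T_i$. It remains to mollify at a sufficiently small scale and to
discard finitely many $n$.
\end{proof}

\section{Natural operations and integral feedback mixtures}
\label{sec:3}

\begin{definition}
\label{d:op}
An \emph{operation} on $\DD$ assigns to each $A\in\DD$ of level $m$ a
maximally monotone operator $\Phi(A)$ on $\XS^m$. We set
$\hP(R_A)=R_{\Phi(A)}$. The operation is \emph{natural} if, for all
$A$ and $B$ in $\DD$, the following are satisfied:
\begin{enumerate}[label={[\Alph*]}]
\item $\Phi(A\times B)=\Phi(A)\times\Phi(B)$.
\item Every matrix $S$ with $S^\top S=I$ which intertwines $A$ with $B$
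also intertwines $\Phi(A)$ with $\Phi(B)$.
\end{enumerate}
It is \emph{continuous} if $T^n\rightsquigarrow T$ in $\widehat\DD$
implies that $\hP(T^n)\to\hP(T)$ pointwise.
\end{definition}

\begin{lemma}
\label{l:int}
Let $\Phi$ be a natural operation on $\DD$. Then \textup{[B]} holds
for every matrix $S$. In particular, $0\in\Phi(A)0$ if
$A\in\DD\cap\MM_0$.
\end{lemma}
\begin{proof}
Suppose that $S$ intertwines $A$ with $B$, and set
$V=\binom{I}{S}(I+S^\top S)^{-1/2}$. Then $V^\top V=I$ and the range
of $V$, which is the graph of $S$, is invariant under $A_i\times B_i$.
Thus $V$ intertwines $V^\top(A\times B)V\in\DD$ with $A\times B$. By
[A] and [B], the graph of $S$ is invariant under
$R_{\Phi(A)}\times R_{\Phi(B)}$, which is the first claim. For the
second, take $S=0$ and $B=A$.
\end{proof}

\begin{definition}
A natural operation on $\GG$ or $\GG_0$ is \emph{variational} if its
values are subdifferentials. A variational operation on $\GG_0$ is
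\emph{isotone} if $\pot\Phi(A)\leq\pot\Phi(B)$ whenever
$\pot A_i\leq\pot B_i$ for every $i$.
\end{definition}

\begin{example}
Composite sums $\sum_iL_i^*\circ A_i\circ L_i$, inverses, parallel
sums, and resolvent averages, mixtures, and comixtures are continuous
and natural. So are the Douglas--Rachford operation
$\hP(T)=T_1\circ T_2$ and the operation for which $\hP(R_A)$ is the
time-one map of $\dot x=-A_1x$. The pointwise maximum of functions
violates [A], and convolution with a Gaussian density violates [B].
\end{example}

We now describe the formula that will represent every continuous
natural operation.

\begin{assumption}
\label{a:1}
The following data are given:
\begin{enumerate}[label={[\Alph*]}]
\item A complete $\sigma$-finite measure space
$(\Omega,\mathscr F,\mu)$ and measurable functions
$\kappa\colon\Omega\to\{1,\ldots,p\}$ and
$\sigma\colon\Omega\to\{-1,1\}$. We set
$\HH=\int_\Omega^\oplus\HS_{\kappa(\omega)}\mu(d\omega)
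=\bigoplus_iL^2(\kappa^{-1}(i),\mu;\HS_i)$.
\item A linear operator $U$ on $\XS\oplus\HH$ such that
$\norm U\leq1$. We denote by $M$ the maximally monotone operator with
$R_M=U$. Its graph is a vector subspace, and it acts componentwise on
$\XS^m\oplus\HH^m$.
\end{enumerate}
\end{assumption}

\begin{definition}
Under Assumption~\ref{a:1}, let $A\in\MM_0$, or let $A\in\MM$ if $\mu$
is finite. Set $A_\omega=A_{\kappa(\omega)}$ if $\sigma(\omega)=1$,
and $A_\omega=A_{\kappa(\omega)}^{-1}$ otherwise. The \emph{integral
feedback mixture} $\Psi(A)$ is defined by
\begin{equation}
\label{e:fm}
u^*\in\Psi(A)u\quad\Leftrightarrow\quad
(\exists\,y,y^*\in\HH^m)\;
\begin{cases}
(u^*,-y^*)\in M(u,y)\\
y^*(\omega)\in A_\omega y(\omega)\;\;\mu\text{-a.e.}
\end{cases}
\end{equation}
\end{definition}

For $T=R_A$, we define a $\rho(T)$-Lipschitzian operator $\TT$ on
$\HH^m$ by
$(\TT\xi)(\omega)=\sigma(\omega)T_{\kappa(\omega)}\xi(\omega)$.

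\begin{proposition}
\label{p:fm}
Under Assumption~\ref{a:1}, the following hold:
\begin{enumerate}
\item\label{p:fmi}
For every $x\in\XS^m$, the equation
\begin{equation}
\label{e:loop}
(z,\xi)=U(x,\TT\xi)
\end{equation}
has a unique solution. Moreover, $\Psi(A)$ is maximally monotone and
$\hS(T)x=z$.
\item\label{p:fmii}
If $(z',\xi')=U(x',\TT\xi')+e$, then
$\norm{(z-z',\xi-\xi')}\leq(\norm{x-x'}+\norm e)/(1-\rho(T))$.
\item\label{p:fmiii}
$\Psi$ is a continuous natural operation on $\MM_0$, and on $\MM$ if
$\mu$ is finite.
\item\label{p:fmiv}
Suppose that $U=U^*$ and write $M=\partial Q$. Let $A\in\GG_0$ and set
$f_\omega=\pot A_\omega$. Then $\Psi(A)$ is the subdifferential of the
function on the right-hand side of \eqref{e:intro}. Thus $\Psi$ is
variational on $\GG_0$, and it is isotone if $\sigma\equiv1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The Banach--Picard theorem gives $\xi$, hence $z$. Two solutions
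satisfy
\[
\norm{z-z'}^2+\norm{\xi-\xi'}^2\leq\norm{x-x'}^2+\norm{\xi-\xi'}^2,
\]
so $x\mapsto z$ is nonexpansive. By \eqref{e:minty}, the substitution
$x=u+u^*$, $z=u-u^*$, $\xi=y+y^*$, $\zeta=y-y^*$ turns the two
conditions in \eqref{e:fm} into $(z,\xi)=U(x,\zeta)$ and
$\zeta=\TT\xi$.

(ii): The left-hand side is at most
$\norm{x-x'}+\rho(T)\norm{\xi-\xi'}+\norm e$.

(iii): Since $U$ acts componentwise, \eqref{e:loop} splits over
products, and an intertwining matrix maps solutions to solutions. If
$T^n\rightsquigarrow T$, then $\TT^n\xi\to\TT\xi$ by dominated
convergence, and we apply (ii) to $T^n$ with $e=U(0,\TT\xi-\TT^n\xi)$.

(iv): The function $h\colon y\mapsto\int_\Omega
f_\omega(y(\omega))\mu(d\omega)$ is convex and lies between two
positive multiples of $q$. By weak compactness, the infimum $g(u)$ in
\eqref{e:intro} is therefore attained and $g\in\Gamma_0(\XS^m)$, with
$g(0)=0$. In \eqref{e:fm} we have $y^*\in\partial h(y)$. Adding the
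subgradient inequalities for $h$ and $Q$ gives $u^*\in\partial g(u)$.
Hence $\Psi(A)=\partial g$ by maximality.
\end{proof}

\begin{example}
\label{ex:mix}
Let $\sigma\equiv1$, let $L\colon\XS\to\HH$ be linear with
$\norm L\leq1$, and set $U=K^*K-\Id$, where $K(x,\zeta)=Lx+\zeta$.
Then \eqref{e:loop} gives $\xi=Lx$, so that there is no feedback. If
$(Lx)(\omega)=L_\omega x$, then
\begin{equation}
\label{e:mix}
\Psi(A)=\bigg(\int_\Omega L_\omega^*\circ J_{A_{\kappa(\omega)}}\circ
L_\omega\,\mu(d\omega)\bigg)^{-1}-\Id.
\end{equation}
This is the integral resolvent mixture of \cite{Bui24}, where
$\norm L\leq1$ is secured by assuming that
$\int_\Omega\norm{L_\omega}^2\mu(d\omega)\leq1$.
\end{example}

\begin{remark}
Working with regular arguments removes constraint qualifications from
the picture, and the set-valued case is recovered in the limit. Indeed,
let the operators $A_i$ be maximally monotone with $0\in A_i0$, let
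$(z,\xi)$ solve \eqref{e:loop} for $T=R_A$, and let
$(z_\theta,\xi_\theta)$ solve it for $\theta T$, where $0<\theta<1$.
Since $\norm{\TT\xi-\theta\TT\xi_\theta}^2\leq
\theta\norm{\xi-\xi_\theta}^2+(1-\theta)\norm{\TT\xi}^2$, we get
$\norm{z-z_\theta}^2\leq(1-\theta)\norm{\TT\xi}^2$. Thus, whenever
\eqref{e:fm} defines a maximally monotone operator, its reflected
resolvent is the pointwise limit of $\hS(\theta T)$ as
$\theta\uparrow1$.
\end{remark}

\section{Representation of natural operations}
\label{sec:4}

Given $P\in\RR^{m\times m}$, we call a maximally monotone operator $B$
on $\HS^m$ \emph{$P$-positive} if $\scal{Py}{y^*}\geq0$ for every
$(y,y^*)\in\gra B$. By \eqref{e:minty}, this means that
$\beta_P(\xi,R_B\xi)\geq0$ for every $\xi$, where
\begin{equation}
\label{e:beta}
\beta_P(\xi,\zeta)=\scal{P(\xi+\zeta)}{\xi-\zeta}
=\tr\big(P[\xi,\zeta]\big).
\end{equation}
The central fact is that natural operations preserve such
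inequalities. To prove it, we place two copies of a convex function on
two nearby subspaces of a larger space, in such a way that both
subspaces are invariant.

\begin{proposition}
\label{p:key}
Let $\Phi$ be a natural operation on $\DD\in\{\GG_0,\GG\}$, let
$A\in\DD$ have level $m$, and let $P\in\RR^{m\times m}$ be such that
$P+P^\top$ is positive semidefinite and every $A_i$ is $P$-positive.
Then $\Phi(A)$ is $P$-positive in each of the following cases:
\begin{enumerate}[label={\normalfont(\alph*)}]
\item $P=P^\top$.
\item $\DD=\GG_0$, $\Phi$ is variational, and every $A_i$ is
$P^\top$-positive.
\item $\DD=\GG_0$ and $\Phi$ is isotone.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $T=R_A$ and $\rho=\rho(T)$.

\emph{Step 1: creating slack.}
Let $\Pi$ be the projector onto $\ran P$ in case (a), and let $\Pi=I$
otherwise. Then $P=\Pi P\Pi$ and
\[
(\forall\xi\in\HS_i^m)\quad\norm{\Pi T_i\xi}\leq\rho\norm{\Pi\xi}.
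\]
In cases (b) and (c), this follows from $T_i0=0$. In case (a),
$P$-positivity reads $\scal{PT_i\xi}{T_i\xi}\leq\scal{P\xi}{\xi}$.
Hence $\Pi T_i(\xi-\Pi\xi)=0$, and the estimate follows from the
Lipschitz property. Now let $\delta>0$ and $P'=P+\delta\Pi$. Then
$\beta_{P'}(\xi,T_i\xi)\geq\delta(1-\rho^2)\norm{\Pi\xi}^2$ and, for
$\rho<\theta<1$,
\[
\big|\beta_{P'}(\xi,\theta^{-1}T_i\xi)-\beta_{P'}(\xi,T_i\xi)\big|
\leq4\norm{P'}(1-\theta)\norm{\Pi\xi}^2.
\]
So $\beta_{P'}(\xi,\theta^{-1}T_i\xi)\geq0$ for all $\xi$ and $i$ if
$\theta$ is close to $1$. In case (b), the same holds for the
transpose of $P'$. It suffices to prove the result for $P'$ and to let
$\delta\downarrow0$, so we rename $P'$ as $P$. Let $h_i$ be a
differentiable convex function with $h_i(0)=0$ and
$R_{\nabla h_i}=\theta^{-1}T_i$. Then $\nabla h_i$ is $P$-positive,
and also $P^\top$-positive in cases (a) and (b).

\emph{Step 2: doubling.}
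Let $t>0$ and $C=\exp(-tP)$, so that $\norm C\leq1$. By
$P$-positivity, $s\mapsto h_i(\exp(-sP)y)$ has a nonpositive
derivative. Hence $h_i\circ C\leq h_i$. In cases (a) and (b), we
likewise have $h_i\circ C^\top\leq h_i$. Set
\begin{equation}
S_0=\begin{pmatrix}I\\0\end{pmatrix},\quad
S_1=\begin{pmatrix}C\\(I-C^\top C)^{1/2}\end{pmatrix},\quad
k_i=\max\big\{h_i\circ S_0^\top,\;h_i\circ S_1^\top\big\}.
\end{equation}
Then $S_0^\top S_0=S_1^\top S_1=I$ and $S_0^\top S_1=C$. At a point
$S_1y$, the maximum is attained by the second function, because
$h_i(Cy)\leq h_i(y)$. Therefore $S_1\nabla h_i(y)\in\partial
k_i(S_1y)$, that is, $R_{\partial k_i}\circ S_1=\theta^{-1}S_1\circ
T_i$. Define $B\in\DD$, of level $2m$, by
$R_{B_i}=\theta R_{\partial k_i}$. Then $S_1$ intertwines $A$ with
$B$. In cases (a) and (b), so does $S_0$, by the same argument.

\emph{Step 3: conclusion.}
Let $(u,u^*)\in\gra\Phi(A)$. We claim that
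\begin{equation}
\label{e:claim}
\scal{u-Cu}{u^*}\geq0.
\end{equation}
Dividing by $t$ and letting $t\downarrow0$ will then give
$\scal{Pu}{u^*}\geq0$.

In case (a), $(S_0u,S_0u^*)$ and $(S_1u,S_1u^*)$ lie in $\gra\Phi(B)$
by [B], and monotonicity yields
$0\leq\scal{(S_1-S_0)u}{(S_1-S_0)u^*}=2\scal{u-Cu}{u^*}$.

In case (b), set $B'=B$. In case (c), define $B'\in\GG_0$ by
$R_{B_i'}=\theta R_{\nabla(h_i\circ S_0^\top)}$. Either way, $S_0$
intertwines $A$ with $B'$. Set $g=\pot\Phi(A)$, $g_0=\pot\Phi(B')$,
and $g_1=\pot\Phi(B)$. Then $g_0\leq g_1$. This is trivial in case
(b). In case (c), we have
\[
(\pot B_i+q)^*=\theta(k_i+q)^*+(1-\theta)q/2,
\]
since both sides vanish at $0$ and have gradient $J_{B_i}$. The same
identity links $B_i'$ to $h_i\circ S_0^\top\leq k_i$. Hence
$\pot B_i'\leq\pot B_i$, and isotonicity applies. Next, for
$j\in\{0,1\}$, [B] implies that
$\gra\partial g\subset\gra\partial(g_j\circ S_j)$. By maximality these
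subdifferentials coincide, and so $g_j\circ S_j=g$. Since
$S_0u^*\in\partial g_0(S_0u)$, we obtain
\[
0=g_1(S_1u)-g_0(S_0u)\geq g_0(S_1u)-g_0(S_0u)
\geq\scal{S_1u-S_0u}{S_0u^*}=\scal{Cu-u}{u^*},
\]
which is \eqref{e:claim}.
\end{proof}

We treat three types of natural operations on $\GG_0$ simultaneously,
and match each with a type of integral feedback mixture.
\begin{center}
\begin{tabular}{c|l|l}
type&operation&integral feedback mixture\\\hline
(a)&arbitrary&$\sigma\equiv1$\\
(b)&variational&$U=U^*$\\
(c)&isotone&$U=U^*$ and $\sigma\equiv1$
\end{tabular}
\end{center}

\begin{proposition}
\label{p:finite}
Let $\Phi$ be a natural operation on $\GG_0$ of one of these types,
let $\delta>0$, and let finitely many pairs $(T^\tau,x^\tau)$ be
given, where $T^\tau\in\widehat\GG_0$ has level $m_\tau$ and
$x^\tau\in\XS^{m_\tau}$. Then there exists an integral feedback
mixture $\Psi$ of the same type, with $\Omega$ finite, such that
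$\norm{\hS(T^\tau)x^\tau-\hP(T^\tau)x^\tau}\leq\delta$ for every
$\tau$.
\end{proposition}
\begin{proof}
By taking products, we reduce to a single pair $(T,x)$ of level $m$.
Write $T=R_A$ and $z=\hP(T)x$. Let $\mathscr K$ be the cone of
$m\times m$ matrices with positive semidefinite symmetric part for
type (a), and that of symmetric positive semidefinite matrices for the
other types. Let $\mathscr C$ be the convex cone generated by
$\mathscr K$ and the matrices $[\xi,sT_i\xi]$, where
$1\leq i\leq p$ and $\xi\in\HS_i^m$, with $s\in\{-1,1\}$ for type (b)
and $s=1$ otherwise.

Suppose that $\tr(P\,\cdot)\geq0$ on $\mathscr C$. Testing on
$\mathscr K$ shows that $P+P^\top$ is positive semidefinite and, for
type (a), that $P=P^\top$. By \eqref{e:beta}, every $A_i$ is
$P$-positive. For type (b), so is $A_i^{-1}$, which means that $A_i$
is $P^\top$-positive. Proposition~\ref{p:key} therefore gives
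$\tr(P[x,z])\geq0$. By the separation theorem,
$[x,z]\in\overline{\mathscr C}$.

Let $\eps>0$. Regarding the coefficients of a conical combination as
point masses, we obtain a finite set $\Omega$, data $\mu$, $\kappa$,
$\sigma$, a vector $\xi\in\HH^m$, and a matrix $E$ of Frobenius norm
at most $\eps^2$ such that $[x,z]-[\xi,\TT\xi]+E\in\mathscr K$. Let
$(e_j)$ be the canonical basis of $\RR^m$ and define $v_j,w_j\in\RR^m$
by $v_j+w_j=\eps e_j$ and $v_j-w_j=\eps^{-1}Ee_j$. Then $[v,w]=E$ and
$\norm v\leq\eps\sqrt m$. Since $[\TT\xi,\xi]=-[\xi,\TT\xi]$,
\[
\big[(x,\TT\xi,v),(z,\xi,w)\big]\in\mathscr K.
\]
Lemma~\ref{l:gram} provides an operator of norm at most $1$ on
$\XS\oplus\HH\oplus\RR^m$, self-adjoint for types (b) and (c), which
maps $(x,\TT\xi,v)$ to $(z,\xi,w)$. Its compression $U$ to
$\XS\oplus\HH$ satisfies $(z,\xi)=U(x,\TT\xi)+e$ with
$\norm e\leq\norm v$. By Proposition~\ref{p:fm}\ref{p:fmii},
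$\norm{\hS(T)x-z}\leq\eps\sqrt m/(1-\rho(T))$.
\end{proof}

The mixtures just constructed depend on the data and live on unrelated
spaces. To obtain a single exact formula, we identify each point of
$\Omega$ with the list of its responses to a countable family of
tests, and pass to the limit in the distribution of these lists.

\begin{theorem}
\label{t:main}
Let $\Phi$ be an operation on $\GG_0$. Then the following hold:
\begin{enumerate}
\item\label{t:maini}
$\Phi$ is continuous and natural if and only if it is an integral
feedback mixture with $\sigma\equiv1$.
\item
$\Phi$ is continuous, natural, and variational if and only if it is an
integral feedback mixture with $U=U^*$, that is, if and only if it is
given by \eqref{e:intro}.
\item
$\Phi$ is continuous, natural, and isotone if and only if it is given
by \eqref{e:intro} with $f_\omega=f_{\kappa(\omega)}$ for every
$\omega$.
\end{enumerate}
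\end{theorem}
\begin{proof}
Sufficiency is contained in Proposition~\ref{p:fm}. Conversely, let
$\Phi$ be continuous and natural, of type (a), (b), or (c).

\emph{Step 1: the tests.}
For each level and each rational $r<1$, the tuples with $\rho(T)\leq r$
form a separable metrizable space under pointwise convergence. By
Lemma~\ref{l:approx}, there is thus a sequence
$(T^\tau,x^\tau)_{\tau\in\NN}$, with levels $(m_\tau)$, which has two
properties. First, every $T^\tau\in\widehat\GG_0$ is elementary and
vanishes near $0$. Second, for every $T\in\widehat\GG_0$ of level $m$
and every $x\in\XS^m$, we have $T^{\tau_k}\rightsquigarrow T$ and
$x^{\tau_k}\to x$ for suitable indices $(\tau_k)$. Set
$z^\tau=\hP(T^\tau)x^\tau$.

For every $n\geq1$, apply Proposition~\ref{p:finite} to the tests
$\tau\leq n$ with $\delta=1/n$. In the resulting mixture, let
$(z^{\tau,n},\xi^{\tau,n})$ be the solution to \eqref{e:loop} for
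$(T^\tau,x^\tau)$, for every $\tau\in\NN$. Then
$z^{\tau,n}\to z^\tau$ as $n\to+\infty$. Comparison with the zero
solution in Proposition~\ref{p:fm}\ref{p:fmii} gives
\begin{equation}
\label{e:bound}
\norm{\xi^{\tau,n}}\leq\norm{x^\tau}/\big(1-\rho(T^\tau)\big).
\end{equation}

\emph{Step 2: the measure.}
For each $i$, enumerate the coordinates of $\prod_\tau\HS_i^{m_\tau}$
in the fixed basis, so that this product becomes a subset of
$\RR^\NN$. Consider the Polish space
$\Lambda=\{1,\ldots,p\}\times\{-1,1\}\times\RR^\NN$, with coordinate
functions $\kappa$, $\sigma$, and $(t_l)_{l\in\NN}$. Let $\mu_n$ be
the image of the measure of the $n$th mixture under
\[
\omega\mapsto\big(\kappa(\omega),\sigma(\omega),
(\xi^{\tau,n}(\omega))_{\tau\in\NN}\big).
\]
By \eqref{e:bound}, $c_l=\sup_n\int t_l^2\,d\mu_n<+\infty$ for every
$l$. The masses of the measures $\mu_n$ may be unbounded, so we
introduce the continuous weight
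\[
\varpi=\sum_{l\in\NN}\frac{\min\{1,t_l^2\}}{2^{l+1}(1+c_l)}
\colon\Lambda\to[0,1]
\]
and set $\nu_n=\varpi\mu_n$. Then $\nu_n(\Lambda)\leq1$ and
$\int t_l^2\,d\nu_n\leq c_l$, so $(\nu_n)$ is tight. By Prokhorov's
theorem, we may assume that it converges weakly to a finite measure
$\nu$. On the open set $\Omega=\{\varpi>0\}$, let $\mu$ be the
completion of the $\sigma$-finite measure $\varpi^{-1}\nu$. For types
(a) and (c), $\sigma=1$ $\mu$-a.e.

We record two limit properties. First, if
$\psi\colon\Lambda\to[0,+\infty]$ is lower semicontinuous, then so is
the function equal to $\psi/\varpi$ on $\Omega$ and to $0$ elsewhere.
Hence
\begin{equation}
\label{e:lsc}
\int\psi\,d\mu\leq\varliminf\int\psi\,d\mu_n.
\end{equation}
Second, suppose that $\psi\colon\Lambda\to\RR$ is continuous, that it
vanishes on $\{\varpi<\eps\}$ for some $\eps>0$, and that
$|\psi|\leq c(1+\sum_{l\leq l_0}|t_l|)$ for some $c$ and $l_0$. Then
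$\psi/\varpi$, extended by $0$, is continuous, and its norms in
$L^2(\nu_n)$ are bounded. By uniform integrability,
\begin{equation}
\label{e:ui}
\int\psi\,d\mu=\lim\int\psi\,d\mu_n.
\end{equation}

\emph{Step 3: the linear operator.}
For $\omega\in\Lambda$, let $\xi^\tau(\omega)$ be the block of
coordinates attached to $\tau$. The sum of their squares is lower
semicontinuous, so \eqref{e:bound} and \eqref{e:lsc} show that
$\xi^\tau\in\HH^{m_\tau}$. Since $T^\tau$ is elementary,
\[
\zeta^\tau(\omega)
=\sigma(\omega)T^\tau_{\kappa(\omega)}\xi^\tau(\omega)
\]
is defined on all of $\Lambda$, is continuous and bounded, and has
finitely many nonzero coordinate functions. Since $T^\tau$ depends on
finitely many coordinates and vanishes near $0$, $\zeta^\tau$ vanishes
on $\{\varpi<\eps\}$ for some $\eps>0$.

For $a=(\tau,j)$ with $1\leq j\leq m_\tau$, let $x_a$, $z_a$, $z_a^n$,
$\xi_a$, and $\zeta_a$ be the $j$th components of $x^\tau$, $z^\tau$,
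$z^{\tau,n}$, $\xi^\tau$, and $\zeta^\tau$. Equation \eqref{e:loop}
for the $n$th mixture implies that, for every finitely supported real
family $(\alpha_a)$,
\[
\Big\|\sum\alpha_az_a^n\Big\|^2
+\int\Big\|\sum\alpha_a\xi_a\Big\|^2d\mu_n
\leq\Big\|\sum\alpha_ax_a\Big\|^2
+\int\Big\|\sum\alpha_a\zeta_a\Big\|^2d\mu_n.
\]
For types (b) and (c), it also implies that
$\scal{x_a}{z_b^n}+\int\scal{\zeta_a}{\xi_b}\,d\mu_n$ is symmetric in
$(a,b)$. Apply \eqref{e:lsc} to the first of these three integrals and
\eqref{e:ui} to the other two. Both relations then hold with $z_a$ and
$\mu$ in place of $z_a^n$ and $\mu_n$. By Lemma~\ref{l:gram}, there
exists a linear operator $U$ on $\XS\oplus\HH$ with $\norm U\leq1$,
self-adjoint for types (b) and (c), such that
$U(x_a,\zeta_a)=(z_a,\xi_a)$ for every $a$.

Let $\Psi$ be the associated integral feedback mixture. Since
$\zeta^\tau=\TT^\tau\xi^\tau$, we have
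$\hS(T^\tau)x^\tau=z^\tau=\hP(T^\tau)x^\tau$ for every $\tau$. Both
operations are continuous, and the values of $\hS$ and $\hP$ are
nonexpansive. The density property of Step~1 thus gives $\Phi=\Psi$ on
$\GG_0$.
\end{proof}

\begin{remark}
Continuity is not automatic. In the scalar setting, take the limit of
$n^{-1}T_1(nx)$ along a free ultrafilter as $\hP(T)x$. This defines a
natural operation for which $\hP$ vanishes on elementary tuples, but
not identically. We also stress that Theorem~\ref{t:main} describes an
operation defined on $\GG$ only on the subclass $\GG_0$.
Theorems~\ref{t:scheme} and \ref{t:mean} are free of this
normalization.
\end{remark}

\section{From convex functions to monotone operators}
\label{sec:5}

Theorem~\ref{t:main} provides an extension from $\GG_0$ to $\MM_0$.
Its uniqueness does not follow from continuity alone, since a limit of
gradients is a gradient. We pass through cascades instead. For
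$T\in\widehat\MM$ of level $m$ and $n\geq1$, the \emph{cascade}
$T^{[n]}\in\widehat\MM$ is the tuple of level $m(n+1)$ given by
\[
T_i^{[n]}(\eta_0,\ldots,\eta_n)=(0,T_i\eta_0,\ldots,T_i\eta_{n-1}).
\]
The next lemma states that a cascade is a limit of tuples which are
similar to gradients. Potentials with geometrically weighted layers
are used for a related purpose by Xie and Seung \cite{Xie03}.

\begin{lemma}
\label{l:casc}
Let $T\in\widehat\MM$ be elementary and let $n\geq1$. Then there exist
tuples $G^k\in\widehat\MM$ and invertible matrices $D_k$ such that
$G^k\rightsquigarrow T^{[n]}$ and
$D_k\circ G^k\circ D_k^{-1}\in\widehat\GG$. If $T$ vanishes at $0$, so
does every $G^k$.
\end{lemma}
\begin{proof}
Let $0<\eps<1$ and set $\phi(\eta)=\eta/\sqrt{1+\eps^2\norm\eta^2}$.
Then $\norm\phi\leq1/\eps$, $\norm{\phi'}\leq1$, and
$\norm{\phi''}=O(\eps)$ uniformly, while $\phi'(\eta)\to\Id$ as
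$\eps\downarrow0$. Let $D$ multiply the block $\eta_j$ by $\eps^j$,
and set
\[
\psi_i(\eta)=\sum_{j=1}^n\eps^{2j}\scal{\phi(\eta_j)}{T_i\eta_{j-1}}
\quad\text{and}\quad G_i=D^{-2}\circ\nabla\psi_i.
\]
Then
\[
(G_i\eta)_j=\phi'(\eta_j)^*T_i\eta_{j-1}
+\eps^2T_i'(\eta_j)^*\phi(\eta_{j+1}),
\]
where the first term is absent if $j=0$ and the second if $j=n$. The
maps $T_i$, $T_i'$, and $T_i''$ are bounded. Hence $G_i\to T_i^{[n]}$
pointwise as $\eps\downarrow0$, and $G_i'(\eta)$ differs by $O(\eps)$,
uniformly in $\eta$, from the block shift with entries
$\phi'(\eta_j)^*T_i'(\eta_{j-1})$. Thus
$\norm{G_i'(\eta)}\leq\rho(T)+O(\eps)$. Finally,
$D\circ G_i\circ D^{-1}=\nabla(\psi_i\circ D^{-1})$. Its derivative at
$D\eta$ is self-adjoint and similar to $G_i'(\eta)$, so its norm,
being its spectral radius, is at most $\norm{G_i'(\eta)}$. It remains
to let $\eps$ run through a sequence of small numbers tending to $0$.
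\end{proof}

\begin{lemma}
\label{l:fade}
Let $\Phi$ be a natural operation on $\MM_0$, let $T\in\widehat\MM_0$
have level $m$, and let $x\in\XS^m$. Then the last block of
$\hP(T^{[n]})(x,\ldots,x)$ converges to $\hP(T)x$ as $n\to+\infty$.
\end{lemma}
\begin{proof}
Take $\lambda>1$ such that $\theta=\lambda\rho(T)<1$, and set
$c=(\lambda^2-1)^{-1/2}$. Let $Z=T\times T^{[n]}$ and let $N$ be the
matrix given by
\[
N(\xi,\eta_0,\ldots,\eta_n)
=\big(c\xi,\eta_0-\xi,\lambda(\eta_1-\xi),\ldots,
\lambda^n(\eta_n-\xi)\big).
\]
For $v=(\xi,\eta_0,\ldots,\eta_n)$, the identity $c^2+1=\lambda^2c^2$
gives
\begin{equation}
\label{e:N}
\norm{NZ_iv}^2=(c^2+1)\norm{T_i\xi}^2
+\sum_{j=1}^n\lambda^{2j}\norm{T_i\eta_{j-1}-T_i\xi}^2
\leq\theta^2\norm{Nv}^2.
\end{equation}
Take $\eps>0$ such that $\theta+\eps\norm N<1$, and set
\[
W_i(v,w)=\big(Z_iv,\,\proj_{B(0;\theta\norm w)}(\eps NZ_iv)\big).
\]
The projection onto the closed ball $B(0;r)$ is $1$-Lipschitzian in
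the point and in $r$. Hence $W_i$ is
$(\theta+\eps\norm N)$-Lipschitzian and $W\in\widehat\MM_0$. By
\eqref{e:N}, both $S_0=\binom I0$ and $S_1=\binom I{\eps N}$ satisfy
$W_i\circ S_j=S_j\circ Z_i$. Lemma~\ref{l:int} gives
$\hP(W)\circ S_j=S_j\circ\hP(Z)$. Since $\hP(W)$ is nonexpansive,
comparing its values at $S_0v$ and $S_1v$ yields
$\norm{N\hP(Z)v}\leq\norm{Nv}$ for every $v\in\XS^{m(n+2)}$. Take
$v=(x,\ldots,x)$. By [A], the block in question is within
$c\lambda^{-n}\norm x$ of $\hP(T)x$.
\end{proof}

\begin{theorem}
\label{t:ext}
The following hold:
\begin{enumerate}
\item\label{t:exti}
Every continuous natural operation on $\GG_0$ has exactly one
extension to a continuous natural operation on $\MM_0$.
\item\label{t:extii}
The continuous natural operations on $\MM_0$ are exactly the integral
feedback mixtures with $\sigma\equiv1$.
\item
If such an operation maps $\GG_0$ to subdifferentials, then, for every
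$n\geq2$, it maps tuples of $n$-cyclically monotone operators to
$n$-cyclically monotone operators.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Existence follows from Theorem~\ref{t:main}\ref{t:maini} and
Proposition~\ref{p:fm}\ref{p:fmiii}. Let $\Phi$ be any extension and
let $T\in\widehat\MM_0$ be elementary. By Lemmas~\ref{l:int} and
\ref{l:casc},
\[
\hP\big(T^{[n]}\big)=\lim_kD_k^{-1}\circ
\hP\big(D_k\circ G^k\circ D_k^{-1}\big)\circ D_k
\quad\text{pointwise}.
\]
Hence $\hP(T^{[n]})$ is determined by the restriction of $\Phi$ to
$\GG_0$. By Lemma~\ref{l:fade}, so is $\hP(T)$. By
Lemma~\ref{l:approx} and continuity, so is $\Phi$.

(ii): Combine (i), Theorem~\ref{t:main}\ref{t:maini}, and
Proposition~\ref{p:fm}\ref{p:fmiii}.

(iii): By (i) and Theorem~\ref{t:main}, the operation is given on
$\MM_0$ by \eqref{e:fm} with $M=\partial Q$. Take a cycle
$(u_k,u_k^*)_{k\in\mathbb Z/n\mathbb Z}$ in the graph, with associated
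pairs $(y_k,y_k^*)$. Since $M$ is cyclically monotone and inversion
preserves $n$-cyclic monotonicity,
$\sum_k\scal{u_{k+1}-u_k}{u_k^*}\leq\sum_k\scal{y_{k+1}-y_k}{y_k^*}
\leq0$.
\end{proof}

The same tools yield a statement about algorithms in which no axiom
appears.

\begin{theorem}
\label{t:scheme}
Fix indices $i_1,\ldots,i_r\in\{1,\ldots,p\}$, not necessarily
distinct, numbers $\gamma_k>0$, and bounded linear operators $K_k$,
$K_{k,l}$, $L_k$ between the appropriate spaces among
$\XS,\HS_1,\ldots,\HS_p$. For a tuple $A$ of maximally monotone
operators of level $m$, define $\Theta(R_A)\colon\XS^m\to\XS^m$ by
\begin{equation}
y_k=J_{\gamma_kA_{i_k}}\Big(K_kx+\sum_{l<k}K_{k,l}y_l\Big)
\quad(1\leq k\leq r),\qquad
\Theta(R_A)x=L_0x+\sum_{k=1}^rL_ky_k.
\end{equation}
Suppose that $\Theta(R_A)$ is nonexpansive for every $A\in\GG$. Then
it is nonexpansive for every tuple $A$ of maximally monotone
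operators.
\end{theorem}
\begin{proof}
Let $T=R_A$. By \eqref{e:minty},
\begin{equation}
\label{e:res}
J_{\gamma A_i}a=\frac{\xi+T_i\xi}2,\quad\text{where}\quad
\xi=\frac2{\gamma+1}a+\frac{\gamma-1}{\gamma+1}T_i\xi.
\end{equation}
The equation for $\xi$ is a strict contraction. Hence $\Theta$
respects products and all intertwinings, and it is continuous for the
pointwise convergence of tuples of nonexpansive operators. In
particular, $\Theta=\hP$ on $\widehat\GG$ for a natural operation
$\Phi$. Replacing $T$ by $\theta T$ with $\theta\uparrow1$ and using
Lemma~\ref{l:approx}, we may assume that $T\in\widehat\MM$ is
elementary.

Fix $n$, let $G=G^k$ and $D=D_k$ be as in Lemma~\ref{l:casc}, and set
$Z=D\circ G\circ D^{-1}\in\widehat\GG$. Let
$N(\xi,\xi')=D^{-1}(\xi-\xi')$ and $P=N^\top N$, so that
$\beta_P(v,w)=\norm{Nv}^2-\norm{Nw}^2$. The nonexpansiveness of $G_i$
means that $\beta_P(v,(Z_i\times Z_i)v)\geq0$ for every $v$. By
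Proposition~\ref{p:key}(a), the same holds for
$\Theta(Z)\times\Theta(Z)$. In other words,
$\Theta(G)=D^{-1}\circ\Theta(Z)\circ D$ is nonexpansive. Letting
$k\to+\infty$, we find that $\Theta(T^{[n]})$ is nonexpansive.

For the cascade and an input $(a_0,\ldots,a_n)$, \eqref{e:res} reads
\[
\xi_0=\frac2{\gamma+1}a_0,\qquad
\xi_j=\frac2{\gamma+1}a_j+\frac{\gamma-1}{\gamma+1}T_i\xi_{j-1},
\]
and the output blocks are $\xi_0/2$ and $(\xi_j+T_i\xi_{j-1})/2$. The
$j$th block depends only on $a_0,\ldots,a_j$, and it tends to
$J_{\gamma A_i}a$ if $a_j\to a$. By induction over the $r$ steps,
$\Theta(T^{[n]})(x,\ldots,x)=(z_0,\ldots,z_n)$, where the sequence
$(z_j)$ does not depend on $n$ and converges to $\Theta(T)x$. If
$(z_j')$ corresponds to $x'$, then
$(n+1)^{-1}\sum_{j=0}^n\norm{z_j-z_j'}^2\leq\norm{x-x'}^2$. Let
$n\to+\infty$.
\end{proof}

\begin{remark}
Applying Theorem~\ref{t:scheme} to $\Theta/\ell$ and to
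$\Id+(\Theta-\Id)/\alpha$ shows that the dimension-free Lipschitz and
averagedness constants of a scheme are the same for convex
minimization as for monotone inclusions. When $\HS_i=\RR$ and each
operator is called once, this is the known fact that a monotone set
with two points is cyclically monotone. Repeated calls appear in the
theory of B-stability of Runge--Kutta methods \cite{Hund81}. The
theorem concerns the distance between two trajectories. It makes no
claim about rates of convergence to a solution.
\end{remark}

\section{Homogeneous operations, means, and resolvent mixtures}
\label{sec:6}

The connections of Kubo and Ando are positively homogeneous, and their
means are normalized connections. We give a nonlinear counterpart of
each notion. In contrast with \cite{Kubo80}, preservation of order is
a conclusion and not an axiom.

\begin{theorem}
\label{t:hom}
Let $\Phi$ be a continuous natural operation on $\GG_0$ or $\MM_0$.
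Then $\Phi(\gamma A)=\gamma\Phi(A)$ for all $A$ and $\gamma>0$ if and
only if $\Phi$ is an integral feedback mixture in which
$\sigma\equiv1$ and $M$ is the normal cone operator of a closed vector
subspace $V$ of $\XS\oplus\HH$. In this case, $\Phi$ is variational
and isotone on $\GG_0$: for $A\in\GG_0$ and $f_i=\pot A_i$,
\[
\big(\pot\Phi(A)\big)(u)=\inf\bigg\{\int_\Omega
f_{\kappa(\omega)}\big(y(\omega)\big)\mu(d\omega)
\;\Big|\;(u,y)\in V^m\bigg\}.
\]
\end{theorem}
\begin{proof}
Sufficiency is clear from \eqref{e:fm}. Conversely, represent $\Phi$
by \eqref{e:fm} with $\sigma\equiv1$. Since
$\Phi(A)=\gamma\Phi(\gamma^{-1}A)$, the operator $\gamma M$ also
represents $\Phi$. Set $V=\zer M$. As $\gamma\uparrow+\infty$,
$J_{\gamma M}\to\proj_V$ pointwise \cite[Chapter~23]{Livre}. Hence the
solution to \eqref{e:loop} for $U=2\proj_V-\Id$ satisfies
$(z,\xi)=R_{\gamma M}(x,\TT\xi)+e_\gamma$ with $e_\gamma\to0$, and
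Proposition~\ref{p:fm}\ref{p:fmii} gives $z=\hP(T)x$. The last
assertion is Proposition~\ref{p:fm}\ref{p:fmiv}.
\end{proof}

\begin{definition}
In the scalar setting, a \emph{mean} is a continuous natural operation
on $\GG$ such that translating the graphs of $A_1,\ldots,A_p$ by a
common vector translates the graph of $\Phi(A)$ by that vector.
Equivalently, $\hP(T(\cdot-a)+a')=\hP(T)(\cdot-a)+a'$ for all
$a,a'\in\RR^m$.
\end{definition}

\begin{theorem}
\label{t:mean}
An operation $\Phi$ on $\GG$ is a mean if and only if there exist a
probability space, a random index $\kappa$, and a maximally monotone
operator $M_0$ with linear graph on the space $L_0^2$ of centered
square-integrable random variables such that
\begin{equation}
\label{e:mean}
u^*\in\Phi(A)u\quad\Leftrightarrow\quad
\big(\exists\,(v,v^*)\in(\gra M_0)^m\big)\;\;
u^*-v^*=A_\kappa(u+v)\;\;\text{a.s.}
\end{equation}
The mean is variational if and only if $M_0$ can be chosen of the form
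$\partial Q_0$, and then $\Phi(\nabla f_1,\ldots,\nabla f_p)$ is the
subdifferential of
\begin{equation}
\label{e:meanf}
u\mapsto\min_{v\in(L_0^2)^m}\Big(\mathsf Ef_\kappa(u+v)
+\sum_{j=1}^mQ_0(v_j)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Formula \eqref{e:mean} is \eqref{e:fm} for a probability measure,
$\sigma\equiv1$, and
\begin{equation}
\label{e:swap}
U(x,\zeta)=\big(\mathsf E\zeta,\;x+R_{M_0}(\zeta-\mathsf E\zeta)\big).
\end{equation}
It clearly commutes with translations, so it defines a mean. If
$M_0=\partial Q_0$, we obtain \eqref{e:meanf} as in
Proposition~\ref{p:fm}\ref{p:fmiv}.

Conversely, let $\Phi$ be a mean. Represent it on $\GG_0$ by a mixture
of type (b) if it is variational, and of type (a) otherwise. Write
$U(x,\zeta)=(dx+\scal c\zeta,\,xb+W\zeta)$, where $d\in\RR$ and $b$,
$c$ lie in the unit ball of $L^2(\mu)$. If all the operators $T_i$ map
$x$ to the same point $z$, then $\hP(T)x=z$, by translation and
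Lemma~\ref{l:int}. We use this at level $1$ with $x=1$ and
$T_i=t\psi$, where $\psi\colon\RR\to\RR$ is Lipschitzian, $\psi(0)=0$,
and $t$ is small. We get
$t\psi(1)=d+t\scal c{\sigma\psi(\xi_t)}$, where $\xi_t\to b$ in
$L^2(\mu)$ as $t\to0$. Thus $d=0$ and
$\int c\sigma\psi(b)\,d\mu=\psi(1)$. Now take
$\psi(s)=\max\{0,1-n|s-1|\}\leq|s|$ and let $n\to+\infty$. With
$\Omega_1=\{b=1\}$, we obtain
\[
1=\int_{\Omega_1}c\sigma\,d\mu\leq\norm c\sqrt{\mu(\Omega_1)}
\leq\norm c\,\norm b\leq1.
\]
Hence $\mu(\Omega_1)=1$ and $b=c\sigma=1_{\Omega_1}$. Either
$\sigma\equiv1$ or $b=c$. In both cases, $\sigma=1$ a.e.\ on
$\Omega_1$ and $b=c=1_{\Omega_1}$.

Let $U_1$ be the compression of $U$ to $\RR\oplus L^2(\Omega_1)$, and
let $\Psi$ be the associated mixture, which is defined on $\MM$. We
claim that $\Phi=\Psi$ on $\GG$. By Lemma~\ref{l:approx}, it suffices
to consider $T\in\widehat\GG$ supported in a ball $B(0;r)$. Let
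$(z,\eta)=U_1(x,\TT\eta)$ and let $\zeta$ be the extension of
$\TT\eta$ by $0$ to $\Omega$. For $\norm a>r$, the tuple
$T^a=T(\cdot-a)$ lies in $\widehat\GG_0$. We have
$U(x+a,\zeta)=(z,\xi^a)$, where $\xi^a=\eta+a$ on $\Omega_1$ and
$\xi^a=W\zeta$ elsewhere. Thus $\TT^a\xi^a-\zeta$ is bounded uniformly
in $a$ and vanishes outside
$\{\omega\mid\norm{(W\zeta)(\omega)}\geq\norm a-r\}$. The measure of
this set tends to $0$ as $\norm a\to+\infty$. By
Proposition~\ref{p:fm}\ref{p:fmii}, $\hP(T)x=\hP(T^a)(x+a)\to z$,
which proves the claim.

Finally, $U_1$ and $U_1^*$ both map the unit vector $(1,0)$ to the
unit vector $(0,1_{\Omega_1})$. As $\norm{U_1}\leq1$, they also map
$(0,1_{\Omega_1})$ to $(1,0)$. Hence $\{0\}\times L_0^2$ is invariant
under $U_1$, which therefore has the form \eqref{e:swap}, with
$R_{M_0}$ self-adjoint if $U$ is.
\end{proof}

\begin{example}
In \eqref{e:meanf}, the indicator function of $\{0\}$ gives the
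arithmetic average, $Q_0=0$ gives the epigraphical average, and
$Q_0=q$ gives the proximal expectation of \cite{Bui24}, which is here
a proximal average. With the additive constant fixed by
\eqref{e:meanf}, every variational mean is increasing and concave in
$(f_1,\ldots,f_p)$, and it lies between the epigraphical and
arithmetic averages whose weights are the law of $\kappa$.
\end{example}

We now single out the construction of \cite{Bui24}. If $\Pi$ is an
orthogonal projection matrix, the partial inverse \cite{Spin83} of an
operator $B$ on $\HS^m$ with respect to $\Pi(\HS^m)$ has reflected
resolvent $(2\Pi-I)\circ R_B$. Hence $\Phi$ \emph{commutes with
partial inversion} if $\hP((2\Pi-I)\circ T)=(2\Pi-I)\circ\hP(T)$ for
all $\Pi$ and $T$. It \emph{commutes with resolvent averaging} if
$\hP$ is affine at each level.

\begin{theorem}
\label{t:mix}
Let $\Phi$ be a continuous natural operation on $\MM_0$ such that
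$\Phi(\gamma\Id,\ldots,\gamma\Id)=\gamma\Id$ for every $\gamma>0$.
Then the following are equivalent:
\begin{enumerate}
\item $\Phi$ commutes with partial inversion.
\item $\Phi$ commutes with resolvent averaging on $\GG_0$.
\item $\Phi$ is as in Example~\ref{ex:mix}, with $L$ an isometry.
\end{enumerate}
If $\XS$ is finite-dimensional, \textup{(iii)} means that $\Phi$ is an
integral resolvent mixture \eqref{e:mix} with
$\int_\Omega L_\omega^*L_\omega\,\mu(d\omega)=\Id$.
\end{theorem}
\begin{proof}
Condition (iii) reads $\hP(T)=L^*\circ\TT\circ L$, which implies (i)
and (ii). For the converses, represent $\Phi$ as in
Theorem~\ref{t:ext}\ref{t:extii} and write
$U(x,\zeta)=(Dx+K\zeta,\,Lx+W\zeta)$. The hypothesis states that
$D+tK(\Id-tW)^{-1}L=t\,\Id$ for $|t|<1$. Hence $D=0$ and $KL=\Id$.
Since $\norm K\leq1$ and $\norm L\leq1$, $L$ is an isometry and
$K=L^*$. Thus
\[
\hP(T)x=L^*\TT\xi,\quad\text{where}\quad\xi=Lx+W\TT\xi.
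\]

(i)$\Rightarrow$(iii): Let $2\Pi-I$ be the matrix that exchanges two
blocks of size $m$, so that $(2\Pi-I)\circ(T\times0)=T^{[1]}$. The
above formula gives $\hP(T^{[1]})(x,0)=(0,L^*\TT Lx)$, whereas (i) and
[A] give $\hP(T^{[1]})(x,0)=(0,\hP(T)x)$.

(ii)$\Rightarrow$(iii): For $T\in\widehat\GG_0$, we have
$\hP(T)x=t^{-1}\hP(tT)x\to L^*\TT Lx$ as $t\downarrow0$. Now apply
Theorem~\ref{t:ext}\ref{t:exti}.

If $\dim\XS<+\infty$, choosing representatives of the images under $L$
of a basis of $\XS$ defines the operators $L_\omega$.
\end{proof}

We close with an analogue of L\"owner's theorem. It identifies the
real functions which can be applied to convex functions.

\begin{corollary}
In the scalar setting with $p=1$, let
$\phi\colon\left]0,+\infty\right[\to\left[0,+\infty\right[$. There
exists a continuous natural variational operation on $\GG_0$ such that
$\Phi(s\Id)=\phi(s)\Id$ for every $s>0$ if and only if $\phi$ extends
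to a holomorphic function with nonnegative real part on the right
half-plane. In particular, $s\mapsto s^\alpha$ qualifies exactly when
$|\alpha|\leq1$.
\end{corollary}
\begin{proof}
Represent $\Phi$ as in Theorem~\ref{t:main}\ref{t:maini} and
complexify $U$. For complex $t$ with $|t|<1$, the solution to
$(z,\xi)=U(1,t\xi)$ is holomorphic in $t$ and satisfies
$|z(t)|\leq1$. For $s>0$ and $t=(1-s)/(1+s)$, we have
$z(t)=(1-\phi(s))/(1+\phi(s))\neq-1$. By the maximum principle, $z$
omits the value $-1$, and $(1-z(t))/(1+z(t))$ is the required
extension.

Conversely, the Herglotz representation of a function with nonnegative
real part which is real on the real axis gives a finite measure $\nu$
on $[0,1]$ such that
\[
\phi(s)=\int\big(\lambda s^{-1}+(1-\lambda)s\big)^{-1}\nu(d\lambda).
\]
Set $\Phi(A)=\int(\lambda A^{-1}+(1-\lambda)A)^{-1}\nu(d\lambda)$.
Inversion, convex combination, and integration respect products,
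intertwinings, and gradients. They also respect pointwise convergence
under uniform bounds on the Lipschitz and strong monotonicity
constants. Hence $\Phi$ has the required properties.
\end{proof}

\end{document}
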